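# SHARP CONDITIONS FOR THE STABILITY OF CONVERGENT CONTINUOUS DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a coercive continuous convex function on a Banach space. Aizicovici, Reich and Zaslavski proved that a uniformly convergent descent method is stable if the minimization problem is well posed and the vector field is Lipschitz on bounded sets. We prove stability, measured by the values of $f$, under two weaker assumptions: $f$ is Lipschitz on one sublevel set above its infimum, and the field satisfies a one-sided Osgood estimate where it is almost tangent to the level sets. The field may be discontinuous, and $f$ need not have a minimizer. In every infinite-dimensional space, all convergent methods with a given concave modulus of continuity are stable if and only if the modulus satisfies Osgood's condition and $f$ is Lipschitz on such a sublevel set. For fields which are uniformly continuous on bounded sets, we characterize stability by a condition on individual level sets. If such a field has an Osgood modulus, or if $f$ is Lipschitz on all sublevel sets, then stability under descent perturbations implies stability under arbitrary small errors.

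## 1. Introduction

A continuous descent method seeks the infimum of a function by following the solutions of $x'=Vx$, where the vector field $V$ never points uphill. For convex functions on general Banach spaces, Reich and Zaslavski [12] proved convergence of the methods generated by regular fields. Aizicovici, Reich and Zaslavski obtained generic convergence results for exact [1] and approximate [3] solutions. In [2] they showed that every uniformly convergent method is stable, provided that the minimization problem is well posed and $V$ is Lipschitz on bounded sets.

We weaken both assumptions of [2] (Theorem 1.2) and determine, in infinite dimensions, exactly which functions and moduli of continuity are admissible (Theorem 1.3). We also give a stability criterion for individual uniformly continuous fields (Theorem 1.4).

Let $X\ne\{0\}$ be a real Banach space. Write $B(x,r)$ for the closed ball with center $x$ and radius $r$, and put $B(r)=B(0,r)$. Throughout the paper, $f:X\to\mathbb R$ is convex and continuous and satisfies

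**C(i)** $f(x)\to\infty$ as $\|x\|\to\infty$.

Such a function is bounded below, and we normalize it so that $\inf f=0$. For $a>0$ and $x,v\in X$, set
$$C_a=\{f\le a\},\qquad \Sigma_a=\{f=a\},\qquad f^0(x,v)=\lim_{h\to0^+}\frac{f(x+hv)-f(x)}h .$$
The following conditions are assumed only where indicated.

**C(ii)** $f$ has a minimizer $\bar x$.

**C(iii)** Every minimizing sequence converges to $\bar x$.

**C(iv)** $f$ is Lipschitz on $C_a$ for some $a>0$.

**C(v)** $f$ is Lipschitz on $C_a$ for every $a>0$.

Under C(ii) and C(iii), the sets $C_a$ form a neighborhood base at $\bar x$. Since $f$ is locally Lipschitz, C(iv) follows. Conditions C(iv) and C(v) also hold whenever $f$ is bounded on bounded sets, whether or not it has a minimizer.

Let $\mathcal A$ consist of the fields $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. A *trajectory* of $V$ on $[0,T]$ is a function $x\in W^{1,1}(0,T;X)$ with $x'=Vx$ almost everywhere. By Proposition 2.1 below, $f$ is nonincreasing along trajectories. We call $V\in\mathcal A$ *convergent* if it has property (P1), and *stable* if it has property (P2).

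**(P1)** For all $n,\epsilon>0$ there is $\tau>0$ such that each point of $C_n$ is the initial point of at least one trajectory $y$ of $V$ on $[0,\tau]$ with $f(y(\tau))\le\epsilon$.

**(P2)** For all $n,\epsilon>0$ there are $\delta,T_0>0$ such that the following holds. If $W\in\mathcal A$, $\sup_{C_n}\|W-V\|\le\delta$, $T\ge T_0$, and $x$ is a trajectory of $W$ on $[0,T]$ with $x(0)\in C_n$, then $f(x(t))\le\epsilon$ on $[T_0,T]$.

The set $C_n$ is bounded, and the values of $W$ outside it play no role. Thus (P2) is unchanged if $W$ ranges instead over a neighborhood of $V$ for uniform convergence on bounded sets, as in [2]. Under C(ii) and C(iii), the bounds $f\le\epsilon$ in (P1) and (P2) may be replaced by $\|\cdot-\bar x\|\le\epsilon$. The main result of [2] therefore reads as follows.

**Theorem 1.1** ([2, Theorem 1.3]). *Assume C(i)–C(iii). Every convergent $V\in\mathcal A$ which is Lipschitz on bounded sets is stable.*

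Lipschitz hypotheses also underlie Malkin's theorem on total stability [10], its infinite-dimensional counterpart due to Mironchenko [11], and the recent construction of Lipschitz Lyapunov functions in [4, Theorem III.9]. In finite dimensions, compactness allows one to dispense with them, provided that all solutions converge [6, 8].

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. It is an *Osgood modulus* if
$$\int_0^1\frac{ds}{\omega(s)}=\infty. \tag{1.1}$$
Let $\mathcal A_\omega$ be the set of $V\in\mathcal A$ such that for each $R>0$ there is $L>0$ with $\|Vx-Vy\|\le L\omega(\|x-y\|)$ on $B(R)$.

Our first theorem needs such an estimate only in one-sided form, and only where descent may be slow. For $z,v\in X$, $V\in\mathcal A$ and $\eta>0$, put
$$[z,v]=\lim_{h\to0^+}\frac{\|z\|-\|z-hv\|}{h},$$
$$E_\eta=\{x\in X:\ f^0(x,Vx+v)\le-\eta\ \text{ for all } v\in B(\eta)\}.$$
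Consider the following property of $V$.

**(O)** For all $0<a<b$ there is an Osgood modulus $\omega$ such that for each $\gamma>0$ there is $\eta>0$ for which
$$[x-y,Vx-Vy]\le\omega(\|x-y\|)+\gamma \tag{1.2}$$
whenever $a\le f(x)\le b$, $x\notin E_\eta$ and $y\in C_b$.

Since $[z,v]\le\|v\|$, all fields in $\mathcal A_\omega$ have this property when $\omega$ is an Osgood modulus. So do all dissipative fields in $\mathcal A$. Under C(v), it holds vacuously for the regular fields of [12], for which $f^0(x,Vx)$ is bounded away from zero on each set $\{a\le f\le b\}$. Remark 3.2 gives further examples, which may be discontinuous.

**Theorem 1.2.** *Assume C(i) and C(iv). Every convergent $V\in\mathcal A$ with property (O) is stable.*

*More precisely, for all $n,\epsilon>0$ there are $\delta,T_0>0$ such that the following holds. Let $T\ge T_0$, $x\in W^{1,1}(0,T;X)$, $x(0)\in C_n$ and $e\in L^1(0,T)$, and suppose that*
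$$\|x'-Vx\|\le e\ \text{ a.e.},\qquad \int_s^te\le\delta\ \text{ whenever } 0\le t-s\le1. \tag{1.3}$$
*If $f\circ x$ is nonincreasing, then $f(x(t))\le\epsilon$ on $[T_0,T]$. Under C(v), the monotonicity assumption can be omitted.*

In terms of the classes $\mathcal A_\omega$, neither hypothesis can be weakened in any infinite-dimensional space.

**Theorem 1.3.** *Assume C(i), let $\dim X=\infty$, and let $\omega$ be a modulus. Then every convergent field in $\mathcal A_\omega$ is stable if and only if both (1.1) and C(iv) hold.*

*If either condition fails, then $\mathcal A_\omega$ contains a locally Lipschitz field which is convergent but not stable. If C(iv) fails, this field can be chosen globally Lipschitz.*

In particular, the Lipschitz condition in Theorem 1.1 cannot be replaced by a Hölder condition with exponent below one for any $f$ on an infinite-dimensional space. Osgood's condition is known to be sharp for the existence of solutions in many Banach spaces [13]. The fields in Theorem 1.3 fail for a different reason, since they have unique global trajectories.

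For the last theorem, let $V$ be continuous. A continuous curve $x:[0,T]\to X$ is a *$\delta$-trajectory* of $V$ if
$$\Big\|x(t)-x(s)-\int_s^tVx(r)\,dr\Big\|\le\delta\quad\text{whenever }0\le t-s\le1. \tag{1.4}$$
Errors are measured in this way in [14]. Such a curve need not be differentiable, and $f$ need not decrease along it. We call $V$ *totally stable* if it has the following property.

**(P3)** For all $n,\epsilon>0$ there are $\delta,T_0>0$ such that every $\delta$-trajectory $x$ on $[0,T]$, $T\ge T_0$, with $x(0)\in C_n$ satisfies $f(x(t))\le\epsilon$ on $[T_0,T]$.

**Theorem 1.4.** *Assume C(i), and let $V\in\mathcal A$ be uniformly continuous on bounded sets. The following are equivalent.*

*(a) $V$ is stable.*

*(b) For each $a>0$ there are $\beta,\tau>0$ such that no $\xi\in W^{1,1}(0,\tau;X)$ with values in $\Sigma_a$ satisfies $\|\xi'-V\xi\|\le\beta$ almost everywhere.*

*If C(v) holds, or if $V\in\mathcal A_\omega$ for an Osgood modulus $\omega$, they are also equivalent to:*

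*(c) $V$ is totally stable.*

*In the Osgood case, $V$ generates a semiflow $(S_t)_{t\ge0}$, and (a)–(c) are equivalent to:*

*(d) For all $n,\epsilon>0$ there are $r,\tau>0$ such that $S_\tau(C_n+B(r))\subset C_\epsilon$.*

Thus a convergent field with an Osgood modulus is totally stable under C(iv). If its convergence is uniform on bounded sets of initial points, it is totally stable even without C(iv).

The comparison with an exact trajectory in the proof of Theorem 1.2 comes from [2], and one-sided Osgood estimates are classical [7]. Concentrating on the region of small dissipation is in the spirit of LaSalle's invariance principle [9] and of output injection arguments in control theory. Condition (b) is a form of LaSalle's condition which needs no compactness. The main step toward it is Lemma 5.2, where convexity is used to move an approximate trajectory onto a level set with little change in its velocity.

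Section 2 collects auxiliary results. Theorems 1.2 and 1.3 are proved in Sections 3 and 4. Section 5 treats approximate trajectories, and Section 6 contains the proof of Theorem 1.4.

## 2. Auxiliary results

If $g:X\to\mathbb R$ is convex and continuous, then $g^0(x,\cdot)$ is continuous and sublinear, and $g^0(x,v)\le[g(x+sv)-g(x)]/s$ for $s>0$. In particular, if $V\in\mathcal A$ and $f$ is $\Lambda$-Lipschitz on $C_{b+1}$, then
$$f^0(x,v)\le f^0(x,Vx)+\Lambda\|v-Vx\|\le\Lambda\|v-Vx\|,\qquad x\in C_b. \tag{2.1}$$
We use the following chain rule (cf. [12, Proposition 3.1]).

**Proposition 2.1.** *Let $g$ be convex and continuous and let $x\in W^{1,1}(0,T;X)$. Then $g\circ x$ is absolutely continuous, and*
$$\pm(g\circ x)'(t)=g^0(x(t),\pm x'(t))$$
*at each $t\in(0,T)$ where both derivatives exist. In particular, $\|x\|'=[x,x']$ almost everywhere.*

*Proof.* The function $g$ is locally Lipschitz. Hence it is Lipschitz on the compact set $x([0,T])$, and $g(x(t\pm h))=g(x(t)\pm hx'(t))+o(h)$. ∎

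Next is Bihari's inequality [5].

**Lemma 2.2.** *Let $\omega$ be a modulus, $0<\alpha<r$ and $\int_\alpha^r ds/\omega(s)>\tau$. If $d\ge0$ is continuous and $d(t)\le\alpha+\int_0^t\omega(d(s))\,ds$ on $[0,\tau]$, then $d<r$ on $[0,\tau]$.*

*Proof.* The right-hand side $D(t)$ satisfies $D'\le\omega(D)$, so $\int_\alpha^{D(t)}ds/\omega(s)\le t$. ∎

For $a>0$, the set $C_a$ is a bounded closed convex set with interior $\{f<a\}$ and boundary $\Sigma_a$. Fix $z$ with $f(z)<a$ and define the gauge
$$p(x)=\inf\{\lambda>0:\ z+(x-z)/\lambda\in C_a\}.$$
It is convex and Lipschitz, equals $1$ on $\Sigma_a$, and is positive on $X\setminus\{z\}$. For $x\neq z$, the point $z+(x-z)/p(x)$ belongs to $\Sigma_a$.

**Lemma 2.3.** *For all $x\in X$,*
$$\operatorname{dist}(x,\Sigma_a)\le\frac{\operatorname{diam}C_a}{a-f(z)}\,|f(x)-a|. \tag{2.2}$$
*Moreover, there is a Lipschitz retraction $Q:X\to C_a$ with $f(Qx)=\min\{f(x),a\}$.*

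*Proof.* Translate so that $z=0$. The estimate is clear for $x=0$. Otherwise put $\lambda=p(x)$. If $\lambda\ge1$, then
$$a=f(x/\lambda)\le f(x)/\lambda+(1-1/\lambda)f(0).$$
If $\lambda\le1$, then $f(x)\le\lambda a+(1-\lambda)f(0)$. In both cases $|\lambda-1|(a-f(0))\le|f(x)-a|$. Since $\|x-x/\lambda\|\le|\lambda-1|\operatorname{diam}C_a$, (2.2) follows.

Set $m=\max\{1,p\}$ and $Qx=x/m(x)$. This retraction has the required values of $f$. It is Lipschitz because
$$Qx-Qy=\frac{x-y+(m(y)-m(x))Qy}{m(x)}.\qquad∎$$

The same identity shows that the radial retraction $J_R$ onto $B(R)$ is $2$-Lipschitz.

**Lemma 2.4.** *Let $0<\epsilon<n$ and $\tau,\kappa>0$. Put*
$$\sigma=\min\{\epsilon/4,\kappa/4,1/2\},\qquad T_0=\tau\lceil2n/\kappa\rceil.$$
*Let $T\ge T_0$, and let $u:[0,T]\to[0,\infty)$ be continuous with $u(0)\le n$. Suppose that*

*(i) $u(t)\le u(s)+\sigma$ whenever $0\le t-s\le\tau$ and $u\le n+1$ on $[s,t]$;*

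*(ii) $\max_Iu-\min_Iu\ge\kappa$ for each interval $I$ of length $\tau$ on which $\epsilon/2\le u\le n+1$.*

*Then $u\le\epsilon$ on $[T_0,T]$.*

*Proof.* Suppose that $u(s)\le n$. By (i), there is no first time in $I=[s,s+\tau]\cap[0,T]$ at which $u=n+1$. Thus (i) applies on every subinterval of $I$.

Let $s+\tau\le T$. If $u<\epsilon/2$ somewhere in $I$, then $u(s+\tau)\le3\epsilon/4$. Otherwise (ii) gives $t_1,t_2\in I$ with $u(t_1)-u(t_2)\ge\kappa$. Since $\kappa>\sigma$, we have $t_1<t_2$, and hence
$$u(s+\tau)\le u(s)-\kappa+2\sigma\le u(s)-\kappa/2.$$
By induction, $u(j\tau)\le\max\{n-j\kappa/2,\,3\epsilon/4\}$ whenever $j\tau\le T$. One more application of (i) finishes the proof. ∎

## 3. Proof of Theorem 1.2

A curve along which $f$ decreases very little spends little time in $E_\eta$. It can therefore be compared with an exact trajectory by means of (1.2).

**Lemma 3.1.** *Under the hypotheses of Theorem 1.2, let $0<a<b$. There are $\tau,\kappa>0$ such that the following holds. If $x\in W^{1,1}(0,\tau;X)$, $a\le f\circ x\le b$, $\|x'-Vx\|\le e$ almost everywhere and $\int_0^\tau e\le\kappa$, then*
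$$\int_0^\tau\max\{-(f\circ x)',0\}\,dt\ge2\kappa. \tag{3.1}$$

*Proof.* By C(iv), there are $c\in(0,a/2)$ and $\Lambda>0$ such that $f$ is $\Lambda$-Lipschitz on $C_{2c}$. A segment joining $C_c$ to $\{f\ge a\}$ meets $\Sigma_{2c}$. Therefore
$$\operatorname{dist}(C_c,\{f\ge a\})\ge r:=c/\Lambda. \tag{3.2}$$
Take $\tau$ from (P1) with $n=b$ and $\epsilon=c$, and take $\omega$ from (O). By (1.1), there is $\alpha\in(0,r)$ with $\int_\alpha^rds/\omega(s)>\tau$. Put $\gamma=\alpha/(2\tau)$ and let $\eta$ be given by (O). Let $M$ bound $\|V\|$ on $C_b$, and choose $\kappa>0$ so that
$$\kappa+6M\kappa/\eta\le\alpha/2. \tag{3.3}$$

Suppose that $x$ satisfies the hypotheses but not (3.1). The measurable set
$$N=\{t:\ e(t)>\eta\ \text{ or }\ (f\circ x)'(t)\le-\eta\}$$
then has measure at most $3\kappa/\eta$. For almost every $t\notin N$, we have $\|x'(t)-Vx(t)\|\le\eta$ and, by Proposition 2.1, $f^0(x(t),x'(t))>-\eta$. Hence $x(t)\notin E_\eta$ for these $t$.

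Let $y$ be a trajectory of $V$ with $y(0)=x(0)$ and $y(\tau)\in C_c$. It remains in $C_b$. Put $d=\|x-y\|$. Since $[z,\cdot]$ is $1$-Lipschitz, Proposition 2.1 and (1.2) give, almost everywhere,
$$d'\le[x-y,Vx-Vy]+e\le\omega(d)+\gamma+2M\mathbf 1_N+e.$$
By (3.3), $d(t)\le\alpha+\int_0^t\omega(d(s))\,ds$. Lemma 2.2 yields $d(\tau)<r$, contrary to (3.2). ∎

To prove the theorem, we may assume that $\epsilon<n$. Take $\tau,\kappa$ from Lemma 3.1 with $a=\epsilon/2$ and $b=n+1$, and take $\sigma,T_0$ from Lemma 2.4. Choose $\delta>0$ with $(\tau+1)\delta\le\kappa$. By (1.3), the integral of $e$ over any interval of length at most $\tau$ does not exceed $(\tau+1)\delta$.

If $u=f\circ x$ is nonincreasing, hypothesis (i) of Lemma 2.4 is immediate and hypothesis (ii) follows from (3.1). Thus $u\le\epsilon$ on $[T_0,T]$. Taking $e\equiv\delta$, we obtain (P2).

Now assume C(v) instead of monotonicity. Let $\Lambda$ be a Lipschitz constant of $f$ on $C_{n+2}$, and require also that $\Lambda(\tau+1)\delta\le\sigma$. By (2.1), $u'\le\Lambda e$ almost everywhere on $\{u\le n+1\}$, which gives (i). Across an interval as in (ii), $u$ decreases by at least $2\kappa-\sigma\ge\kappa$, by (3.1). Lemma 2.4 applies again, and Theorem 1.2 is proved. ∎

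**Remark 3.2.** Assume C(v). Let $V=U+P\in\mathcal A$, where $U$ is Lipschitz on bounded sets. Suppose that
$$\|Px\|\le\ell(x),\qquad f^0(x,Vx)\le-c\,\ell(x)^2$$
for some $c>0$ and some Lipschitz function $\ell$. Then $V$ has property (O), with no continuity assumption on $P$. Indeed, (2.1) gives $c\,\ell(x)^2\le(1+\Lambda)\eta$ on $C_b\setminus E_\eta$, while $\|Vx-Vy\|\le L\|x-y\|+2\ell(x)$ on $C_b$ for some $L$.

For example, let $H$ be a Hilbert space, $X=H\times H$ and $f(q,v)=(\|q\|^2+\|v\|^2)/2$. For an arbitrary function $k:X\to[1,2]$, the field
$$V(q,v)=(v,\,-q-k(q,v)v)$$
is of this form, with $\ell=2\|v\|$ and $c=1/4$. It is not regular.

## 4. Proof of Theorem 1.3

Sufficiency follows from Theorem 1.2. For necessity, we construct a convergent field with
$$\inf_{x\in\Sigma_1}\|Vx\|=0. \tag{4.1}$$
Such a field is not stable, even under perturbations as regular as itself. Indeed, $W=V-J_\delta\circ V$ is pointwise a nonnegative multiple of $V$, so $W\in\mathcal A$. It satisfies $\|W-V\|\le\delta$ and vanishes at some point of $\Sigma_1$.

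Every locally Lipschitz $V\in\mathcal A$ has a unique trajectory on $[0,\infty)$ from each point. This is because a local solution stays in a sublevel set, where $V$ is bounded, and so extends past any finite time.

**Step 1. A convergent Lipschitz field.** For $j\ge1$, let $Q_j$ be the retraction onto $C_{1/j}$ given by Lemma 2.3. Put $V_jx=Q_jx-x$, and let $L_j$ be a Lipschitz constant of $V_j$. Define
$$c_j=\frac{2^{-j}}{1+L_j+\|V_j0\|},\qquad V_0=\sum_{j\ge1}c_jV_j,\qquad g(s)=\sum_{j\ge1}c_j\max\{s-1/j,0\}.$$
The field $V_0$ is $1$-Lipschitz. The function $g$ is continuous, nondecreasing and positive on $(0,\infty)$. Since
$$f^0(x,V_jx)\le f(Q_jx)-f(x)=-\max\{f(x)-1/j,0\},$$
sublinearity and continuity of $f^0(x,\cdot)$ give
$$f^0(x,V_0x)\le-g(f(x)). \tag{4.2}$$
Thus $V_0\in\mathcal A$, and (P1) holds with $\tau=n/g(\epsilon)$. By concavity, $s\le2R\,\omega(s)/\omega(2R)$ on $[0,2R]$, so $V_0\in\mathcal A_\omega$.

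**Step 2. The case where C(iv) fails.** We claim that $\operatorname{dist}(\Sigma_1,C_{1/k})=0$ for all $k\ge2$. Otherwise $f\le1$ on $C_{1/k}+B(r)$ for some $k$ and some $r>0$. For distinct $x,y\in C_{1/k}$, convexity would then give
$$\frac{f(y)-f(x)}{\|y-x\|}\le\frac1r\Big[f\Big(y+r\frac{y-x}{\|y-x\|}\Big)-f(y)\Big]\le\frac1r,$$
which implies C(iv).

Choose $w_k\in\Sigma_1$ and $y_k\in C_{1/k}$ with $\|w_k-y_k\|\le1/k$. Since $V_jy_k=0$ for $j\le k$,
$$\|V_0w_k\|\le1/k+\|V_0y_k\|\le1/k+2^{-k}(1+\|y_k\|)\to0.$$
Hence $V=V_0$ satisfies (4.1).

**Step 3. The case where (1.1) fails.** Fix $w\in\Sigma_1$ and $\rho,\Lambda>0$ such that $f$ is $\Lambda$-Lipschitz on $B(w,2\rho)$. Put $K=\Sigma_1\cap B(w,\rho)$ and fix $z$ with $f(z)<1$. By continuity of the gauge of $C_1$, the set
$$\{z+\lambda(v-z):\ 0\le\lambda\le2,\ v\in K\}$$
contains a neighborhood of $w$. Since $\dim X=\infty$, the closed set $K$ is not compact. Choose a sequence $w_k\in K$ with no convergent subsequence, and define
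$$d(x)=\inf_{k\ge1}\big(\|x-w_k\|+1/k\big),\qquad Vx=\omega(d(x))\,V_0x.$$

The function $d$ is $1$-Lipschitz and everywhere positive. The modulus $\omega$ is locally Lipschitz on $(0,\infty)$ and satisfies $|\omega(s)-\omega(t)|\le\omega(|s-t|)$. Therefore $V$ is locally Lipschitz and belongs to $\mathcal A_\omega$. Since $d(w_k)\le1/k$, (4.1) holds.

It remains to prove convergence. For each $k$, either $\|x-w_k\|\ge\rho$, or $x\in B(w,2\rho)$ and $|f(x)-1|\le\Lambda\|x-w_k\|$. Together with (4.2), this gives
$$f^0(x,Vx)\le-\psi(f(x)),\qquad \psi(s)=g(s)\,\omega\big(\min\{\rho,|s-1|/\Lambda\}\big). \tag{4.3}$$
Let $0<\epsilon<n$. Because (1.1) fails, $\Phi(s)=\int_\epsilon^s dr/\psi(r)$ is finite and continuous on $[\epsilon,n]$. It is continuously differentiable away from $s=1$.

Suppose that a trajectory $y$ starts in $C_n$ and $f(y(\tau))>\epsilon$. By (4.2) and the positivity of $d$, the function $f\circ y$ is strictly decreasing on $[0,\tau]$, so it equals $1$ at most once. Away from that time, the continuous function $\Phi\circ f\circ y$ is locally absolutely continuous, with derivative at most $-1$ by (4.3). Hence $\tau\le\Phi(n)$. Thus (P1) holds with $\tau=\Phi(n)+1$, and Theorem 1.3 is proved. ∎

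The case treated in Step 2 does occur. On $\ell_2$, the function
$$f(x)=\max\{\|x\|-2,0\}+\sum_k k\max\{|x_k|-1,0\}$$
is convex, coercive and continuous, since the sum is locally finite. For the unit vectors $e_k$ and $k\ge a$, we have $f(e_k)=0$ and $f((1+a/k)e_k)=a$. Hence C(iv) fails.

## 5. Approximate trajectories

In this section and the next, $V\in\mathcal A$ is uniformly continuous on bounded sets. Once a ball $B(R)$ has been chosen, we put
$$M=\sup_{B(R)}\|V\|,\qquad \mu(s)=\sup\{\|Vx-Vy\|:\ x,y\in B(R),\ \|x-y\|\le s\}.$$
For $0<\delta\le1$, set
$$h=\sqrt\delta,\qquad \theta=\max\{Mh+\delta,\ h+\mu(Mh+\delta)\}.$$
Then $\delta\le\theta$, and $\theta\to0$ as $\delta\to0$.

**Lemma 5.1.** *Let $x:[0,T]\to B(R)$ be a $\delta$-trajectory, where $T>h$. Put $y(t)=h^{-1}\int_t^{t+h}x(s)\,ds$ for $t\in[0,T-h]$. Then $y$ is continuously differentiable, and*
$$\|y(t)-x(s)\|\le\theta\quad(t\le s\le t+h),\qquad \|y'(t)-Vy(t)\|\le\theta.$$

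*Proof.* By (1.4), the set $x([t,t+h])$ has diameter at most $Mh+\delta$. Hence $\|y(t)-x(s)\|\le Mh+\delta$. Again by (1.4), $y'(t)=[x(t+h)-x(t)]/h$ differs from the mean of $Vx$ over $[t,t+h]$ by at most $\delta/h=h$. That mean differs from $Vy(t)$ by at most $\mu(Mh+\delta)$. ∎

**Lemma 5.2.** *For all $a,\beta>0$ there is $\delta>0$ such that the following holds for every $\tau>0$. If some $\delta$-trajectory on $[0,\tau+3]$ stays within distance $\delta$ of $\Sigma_a$, then there is $\xi\in W^{1,1}(0,\tau;X)$ with values in $\Sigma_a$ and $\|\xi'-V\xi\|\le\beta$ almost everywhere.*

*Proof.* Translate so that $f(0)<a$. Let $p$ be the gauge of $C_a$ about $0$, let $K$ be its Lipschitz constant, and choose $R$ with $C_a+B(2)\subset B(R)$. Take $\delta$ so small that $\theta\le1$ and $2K\theta\le1/2$.

Apply Lemma 5.1 to the given curve and put $q=p\circ y$. This function is Lipschitz, and on $[0,\tau+2]$ we have
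$$|q-1|\le2K\theta,\qquad\|y'\|\le M+1. \tag{5.1}$$
For $t\in[1,\tau+1]$ and $s=\sqrt\theta$, Lemma 5.1 also gives
$$\|y(t\pm s)-y(t)\mp sy'(t)\|\le s\big[2\theta+\mu((M+1)s)\big].$$
Wherever $q'(t)$ exists, Proposition 2.1 and the convexity of $p$ now yield, for both signs,
$$\pm q'(t)\le\frac{p(y(t)\pm sy'(t))-q(t)}{s}\le\frac{4K\theta}{s}+K\big[2\theta+\mu((M+1)s)\big]=:\lambda. \tag{5.2}$$
Thus $|q'|\le\lambda$ almost everywhere on $[1,\tau+1]$, and $\lambda\to0$ as $\delta\to0$.

On this interval put $\xi=y/q$. This is a $W^{1,1}$ curve in $\Sigma_a$, and $\|y-\xi\|=|q-1|\,\|\xi\|\le2KR\theta$. Moreover,
$$\xi'-V\xi=(1/q-1)y'-(q'/q)\xi+(y'-Vy)+(Vy-V\xi).$$
By (5.1) and (5.2),
$$\|\xi'-V\xi\|\le4K\theta(M+1)+2R\lambda+\theta+\mu(2KR\theta).$$
This bound does not depend on $\tau$ or on the curve, and it tends to zero with $\delta$. A shift of time finishes the proof. ∎

The next lemma contains the classical Osgood existence and dependence theorem, in the form we need.

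**Lemma 5.3.** *Let $V\in\mathcal A_\omega$, where $\omega$ is an Osgood modulus. Each $x\in X$ is the initial point of a unique trajectory $t\mapsto S_tx$ on $[0,\infty)$. For all $n,\tau,r>0$ there is $\delta>0$ such that, for $x\in C_n$ and $t\in[0,\tau]$:*

*(i) each $\delta$-trajectory $\xi$ on $[0,t]$ with $\|\xi(0)-x\|\le\delta$ satisfies $\|\xi(t)-S_tx\|\le r$;*

*(ii) $B(S_tx,\delta)\subset S_t(B(x,r))$.*

*Proof.* We may assume that $r<1$. Choose $R$ with $C_n+B(2)\subset B(R)$. The field $U=V\circ J_R$ is bounded and has a global Osgood modulus $\omega_1$, a multiple of $\omega$.

Consider two $\delta$-trajectories of $U$, or two of $-U$, whose initial points are at most $\delta$ apart. For $t\le\tau$, their distance satisfies
$$d(t)\le\delta+2\delta(\tau+1)+\int_0^t\omega_1(d(s))\,ds.$$
By Lemma 2.2, if $\delta$ is small enough, then
$$d(t)<r\quad\text{for all } t\le\tau \text{ at which both are defined}. \tag{5.3}$$
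Euler polygons of $\pm U$ with small steps are $\delta$-trajectories. Since $r$ and $\tau$ are arbitrary, (5.3) shows that they converge locally uniformly to solutions on $[0,\infty)$, and that these solutions are unique.

A solution of $y'=Uy$ starting in $C_n$ is a trajectory of $V$ as long as it stays in $B(R)$. Hence it never leaves $C_n$. Conversely, a trajectory of $V$ starting in $C_n$ solves $y'=Uy$. As $n$ is arbitrary, this proves the first assertion.

In (i), $\xi$ is a $\delta$-trajectory of $U$ as long as $\|\xi(s)-S_sx\|\le1$. By (5.3), this distance stays below $r$, and (i) follows.

For (ii), let $w\in B(S_tx,\delta)$. By (5.3), the solution of $y'=-Uy$ with $y(0)=w$ stays within distance $r$ of $s\mapsto S_{t-s}x$ on $[0,t]$. In particular, it stays in $B(R)$. Reversing time gives $w=S_t(y(t))$, where $y(t)\in B(x,r)$. ∎

## 6. Proof of Theorem 1.4

**(a) implies (b).** Fix $a>0$ and a ball $B(R)\supset C_a$. Take $\delta,T_0$ from (P2) with $n=a$ and $\epsilon=a/2$. Then
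$$\|Vx\|>\delta\quad\text{for all }x\in\Sigma_a, \tag{6.1}$$
since otherwise replacing $V$ by zero at one point of $\Sigma_a$ would contradict (P2).

Suppose that $\xi\in W^{1,1}(0,T_0;X)$ has values in $\Sigma_a$ and $\|\xi'-V\xi\|\le\delta/2$ almost everywhere. Choose $\ell>0$ with $\mu((M+\delta)\ell)\le\delta/2$. For $0<t-s\le\ell$, we have
$$\|\xi(t)-\xi(s)-(t-s)V\xi(s)\|\le(t-s)\delta,$$
so $\xi(t)\ne\xi(s)$ by (6.1).

If $\xi$ is injective, put $I=(0,T_0)$. Otherwise the pairs $s<t$ with $\xi(s)=\xi(t)$ form a nonempty compact set. Choose one with $t-s$ minimal and put $I=(s,t)$. In both cases $\xi$ is injective on $I$.

Define $W\xi(r)=\xi'(r)$ for those $r\in I$ at which $\xi'(r)$ exists and $\|\xi'(r)-V\xi(r)\|\le\delta/2$. Put $W=V$ at all other points. Since $f\circ\xi$ is constant, Proposition 2.1 shows that $W\in\mathcal A$. Also $\|W-V\|\le\delta$ everywhere. Either $\xi$ or the periodic extension of $\xi|_{[s,t]}$ gives a trajectory of $W$ which stays in $\Sigma_a$ for time $T_0$. This contradicts (P2). Hence (b) holds with $\beta=\delta/2$ and $\tau=T_0$.

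**(b) implies (a).** By Lemma 5.2, (b) implies the following property.

**(P4)** For each $a>0$ there are $\delta,\tau>0$ such that no $\delta$-trajectory on $[0,\tau]$ stays within distance $\delta$ of $\Sigma_a$.

This in turn implies a uniform version.

**(P5)** For all $0<a<b$ there are $\delta,\tau,\kappa>0$ such that $\max f\circ x-\min f\circ x\ge\kappa$ for each $\delta$-trajectory $x$ on $[0,\tau]$ with $a\le f\circ x\le b$.

Indeed, otherwise there are $(1/k)$-trajectories $x_k:[0,k]\to\{a\le f\le b\}$ along which the oscillation of $f$ is less than $1/k$. Along a subsequence, $f(x_k(0))\to c\in[a,b]$. By (2.2), $\sup_t\operatorname{dist}(x_k(t),\Sigma_c)\to0$ along this subsequence, contrary to (P4).

Now let $0<\epsilon<n$ and apply (P5) with $a=\epsilon/2$ and $b=n+1$. A trajectory $x$ of $W$ as in (P2) is a $\delta$-trajectory of $V$, and $f\circ x$ is nonincreasing. Lemma 2.4 gives (P2).

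**(c) implies (a).** This follows because trajectories of $W$ as in (P2) are $\delta$-trajectories of $V$.

**(a) implies (c) under C(v).** Let $0<\epsilon<n$. As above, (P5) supplies hypothesis (ii) of Lemma 2.4 for all sufficiently small $\delta$, with fixed $\tau$ and $\kappa$. To verify hypothesis (i), choose $B(R)\supset C_{n+1}$ and a Lipschitz constant $\Lambda$ of $f$ on $C_{n+2}$.

Let $x:[s,t]\to C_{n+1}$ be a $\delta$-trajectory with $t-s\le\tau$. If $t-s\le h$, then $f(x(t))-f(x(s))\le\Lambda\theta$. Otherwise the average $y$ of Lemma 5.1 is defined on $[s,t-h]$ and lies in the closed convex set $C_{n+1}$. By (2.1), $(f\circ y)'\le\Lambda\theta$ almost everywhere. The endpoints of $y$ are within distance $\theta$ of $x(s)$ and $x(t)$, respectively. Hence
$$f(x(t))-f(x(s))\le\Lambda\theta(\tau+2).$$
For small $\delta$ this is at most $\sigma$, and Lemma 2.4 gives (P3).

For the rest of the proof, let $V\in\mathcal A_\omega$, where $\omega$ is an Osgood modulus. Neither C(iv) nor C(v) is assumed.

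**(a) implies (d).** Let $n,\epsilon>0$. By (P2) with $W=V$, there is $T_0$ such that $S_t(C_n)\subset C_\epsilon$ for $t\ge T_0$. Take $\delta,\tau$ from (P4) with $a=\epsilon$. By Lemma 5.3(i), there is $r>0$ such that
$$\|S_tw-S_tx\|\le\delta\quad\text{for }x\in C_n,\ w\in B(x,r),\ 0\le t\le T_0+\tau.$$
Suppose that $f(S_{T_0+\tau}w)>\epsilon$ for such a pair $x,w$. For every $t\in[T_0,T_0+\tau]$, we then have $f(S_tx)\le\epsilon<f(S_tw)$, so the segment joining these two points meets $\Sigma_\epsilon$. Thus $S_tw$ stays within distance $\delta$ of $\Sigma_\epsilon$ for time $\tau$, contrary to (P4). Therefore $S_{T_0+\tau}(C_n+B(r))\subset C_\epsilon$.

**(d) implies (c).** Let $0<\epsilon<n$ and take $r,\tau$ from (d). Apply Lemma 5.3(ii) with $n,2\tau,r$ to obtain a number $\delta_1$. Then apply Lemma 5.3(i) with $n,2\tau,\delta_1$ to obtain $\delta$.

Let $x$ be a $\delta$-trajectory on $[0,T]$, where $T\ge\tau$ and $x(0)\in C_n$. For $\tau\le t\le\min\{2\tau,T\}$,
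$$x(t)\in B(S_tx(0),\delta_1)\subset S_t\big(B(x(0),r)\big)\subset C_\epsilon.$$
In particular, $x(\tau)\in C_n$, so the argument can be repeated from the times $\tau,2\tau,\dots$. This gives (P3) with $T_0=\tau$, and Theorem 1.4 is proved. ∎
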